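# Delayed feedback can cause long-range dependence of firing statistics in a finite neural net

Claude

*Autonomous unpublished manuscript*

**Abstract.** Impulses travelling along delay lines are hidden from an observer who records spikes. For a single neuron with delayed feedback, they are known to make the sequence of interspike intervals (ISIs) non-Markovian. We ask how long such memory can last in a finite net. We consider refractory binding or leaky integrate-and-fire neurons, excitatory and inhibitory lines with fixed delays, and Poisson stimulation of constant intensity.

We construct a net of 15 neurons, four of them stimulated, which is started by one spike and produces bounded ISIs. For every $H\in(1/2,1)$ there are input intensities for which the stationary ISI correlation at lag $n$ has exact order $n^{2H-2}$, and the spike count variance has exact order $T^{2H}$. This holds on an open set of weights, delays and neuronal time constants.

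Two further theorems set limits on such memory. For any finite net of binding neurons in a stationary regime with finite mean ISI, the order-$n$ Markov approximation of the finitely binned ISIs has relative entropy rate $O(n^{-1}\log n)$. Our net shows that the power of $n$ cannot be improved. If every neuron has its own Poisson input, then for almost all refractory times and delays the initial state is forgotten exponentially fast.

## 1. Introduction

The state of a neural net includes the excitation of its neurons and the positions of the impulses in its lines. A recorded spike train shows neither. Kravchuk and Vidybida [1] proved that the hidden line state matters even for one binding neuron with one feedback line: under Poisson stimulation, its ISIs form no Markov chain of finite order. This was later extended to a wide class of neuronal models [2], to inhibitory feedback [3, 4], and to a neuron with refractoriness [5].

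The question behind [1] is what kind of memory to expect from a neuron inside a reverberating net with noisy input. The results above show that some dependence on the distant past is present. They do not measure it, and they are compatible with its exponential decay.

Many recorded spike trains display a much stronger property, *long-range dependence*: the ISI correlations are not summable, and the Fano factor grows as a power of the counting time [6, 7]. Integrate-and-fire models usually acquire this property from an input that already has it. Jackson [7] excluded a large class of such models because their output is renewal, and turned to long-range dependent inputs. Richard, Orio and Tanré [8] found that a Markovian neuron with noisy adaptation only imitates long-range dependence, and used fractional noise instead. Power-law correlations have also been reported in a spatially extended excitable medium [9]. We know of no earlier proof of long-range dependence for a finite net of standard neurons with Poisson input.

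In this paper we prove that fixed delays in such a net can generate it, with any Hurst exponent between $1/2$ and $1$. No element of the net has long memory, and no parameter is tuned to a critical value. The exponent is an explicit function of the input intensities. For binding neurons we also find the slowest possible power rate at which Markov approximations of binned ISIs converge. Finally, we show that for generic parameters long memory requires some neurons to receive no direct Poisson input.

Several ingredients have precedents. A delayed loop can store a spike pattern [10]. The closest mathematical work is that of Brázdil, Krčál, Křetínský and Řehák [11]. In their example two clocks of equal period approach each other through successive records, so that long-run frequencies fail to exist. We also use a gap that shrinks through records, but we obtain it without equal parameters and turn it into a stationary power law. The passage from heavy-tailed cycles to slowly decaying correlations is classical [12], and we use the sharp renewal estimate of Gouëzel [13].

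## 2. The object under consideration

### 2.1. Neuronal models

A neuron has a refractory time $r>0$ and a memory time $\tau>0$. Each input impulse has a weight $w$, positive for excitatory impulses and negative for inhibitory ones. An impulse arriving at time $t$ is *accepted* unless the neuron has fired in $(t-r,t)$. The excitation is
$$
V(t)=\sum w\,\kappa\big((t-t')/\tau\big),
$$
where the sum runs over the impulses accepted at moments $t'\le t$ since the last firing. The neuron fires at $t$ if it accepts an excitatory impulse at $t$ and $V(t)\ge1$. Firing erases all stored impulses. As in [2], firing is possible only when an impulse arrives.

The *binding neuron* (BN) has $\kappa=\mathbf 1_{[0,1)}$. With all weights equal to $1/N_0$, this is the threshold-$N_0$ neuron of [1] with refractoriness added. The *leaky integrate-and-fire neuron* (LIF) has $\kappa(u)=e^{-u}$. Both kernels are nonnegative and nonincreasing, and
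$$
\kappa(0)=1,\qquad \kappa(u)>0.6\quad(u\le 1/2),\qquad \kappa(u)\le e^{-u}\quad(u\ge1). \tag{1}
$$

### 2.2. Communication lines and stimulation

A *net* consists of finitely many neurons, each a BN or a LIF, and finitely many lines. A line has a source neuron, a target neuron, a delay $\Delta>0$ and a weight. Each spike of the source reaches the target exactly $\Delta$ later. The lines of [1], which hold only one impulse, are treated in Section 6.2.

Some neurons are *stimulated*. Each of these receives one Poisson stream of impulses with a fixed positive weight and a constant positive intensity. The streams are independent.

Fix $L$ larger than all delays, refractory times and memory times. The *state* of the net consists of the firings of the last $L$ time units and the stored impulses, with times counted from the present. We admit every state that can be prepared from rest by external impulses and by forcing non-refractory neurons to fire. The initial state may be random, but is independent of the subsequent stimulation.

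Spikes of one neuron are at least $r$ apart. Hence the inhibitory part of $V$ is always at least $-B$, where $B$ depends only on the net.

### 2.3. The net $\mathcal N_k$

The net $\mathcal N_k$ has one reset neuron $R$ and $k$ modules of seven neurons each. We omit the module index $i$ when possible. The unit of time is arbitrary.

| Neuron | Role | $r$ | $\tau$ |
|---|---|---|---|
| $J$ | keeps a pair of spikes in its feedback line | 100 | 2000 |
| $F$ | repeats the first spike of the pair | 200 | 10 |
| $S^+,S^-$ | receive the stimulation | 100 | 10 |
| $G^+,G^-$ | gate the stimulation | 10 | 10 |
| $D$ | detects the loss of the second spike | 10 | 10 |
| $R$ | stops and restarts all modules | 1000 | 10 |

Each module has the following lines.

| Line | Delay | Weight |
|---|---|---|
| $J\to J$ | 500 | $2$ |
| $J\to F$ | 10 | $2$ |
| $F\to G^\pm$ | 70 | $0.7$ |
| $S^\pm\to G^\pm$ | 10 | $0.7$ |
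| $G^+\to J$ | 19 | $2$ |
| $G^-\to J$ | 19 | $-20$ |
| $F\to D$ | 103 | $2$ |
| $J\to D$ | 10 | $-5$ |
| $D\to R$ | 10 | $2$ |
| $R\to J$, two stopping lines | 10 and 260 | $-20$ |
| $R\to J$, two starting lines | 20000 and 20102 | $2$ |

Only the neurons $S_i^\pm$ are stimulated, with intensities $\lambda_i^\pm$ and weight $2$. The net starts from rest, with $R$ made to fire at time $0$. We observe the neuron $F_1$.

## 3. Statement of the problem

Let $t_1,t_2,\dots$ be the ISIs of the observed neuron.

**Definition.** The ISI stream *settles* if $\sup_p\mathbb E\,t_p<\infty$ and the law of $(t_{p+1},t_{p+2},\dots)$ converges in total variation as $p\to\infty$. The limit is its *stationary regime*.

A stream that is stationary from the start and has finite mean ISI also satisfies this definition. We write $N(T)$ for the number of spikes in a window of length $T$ of the corresponding time-stationary train. The notation $a\asymp b$ means that $a/b$ lies between two positive constants for all large values of the argument, or in a stated range. The constants $c,C>0$ may depend on the net and the intensities, and may change from line to line.

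For $\mathcal N_k$, let $r_i^\pm$ be the refractory time of $S_i^\pm$, and put
$$
\rho_i^\pm=\frac{\lambda_i^\pm}{1+\lambda_i^\pm r_i^\pm},\qquad
q_i=\frac{\rho_i^-}{\rho_i^++\rho_i^-},\qquad
\alpha=\sum_{i=1}^k q_i. \tag{2}
$$
Here $\rho_i^\pm$ is the firing rate of $S_i^\pm$. Varying the intensities gives every $\alpha\in(0,k)$.

**Theorem 1.** *The tabulated weights, delays, refractory times and memory times of $\mathcal N_k$ have an open neighbourhood on which the following holds for all positive intensities. The ISIs of $F_1$ are bounded, and:*

1. *If $\alpha>1$, the stream settles. In the stationary regime,*
$$\operatorname{Corr}(t_0,t_n)\asymp n^{1-\alpha}.$$
2. *If $1<\alpha<2$, then in that regime, with $H=(3-\alpha)/2$,*
$$\operatorname{Var}(t_1+\dots+t_n)\asymp n^{2H},\qquad \operatorname{Var}N(T)\asymp T^{2H}.$$
3. *If $\alpha\le1$, the stream does not settle. Almost surely, ISIs longer than $1000$ occur infinitely often, but with frequency zero.*

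To measure the distance from a Markov chain, divide $(0,\infty)$ into finitely many intervals, called bins. Let $\xi_j$ be the bin containing $t_j$. In a stationary regime, let $\mathcal H_n$ be the entropy of $(\xi_1,\dots,\xi_n)$, and put
$$
h_n=\mathcal H_{n+1}-\mathcal H_n,\qquad h=\lim_n h_n,\qquad d_n=h_n-h.
$$
The nonincreasing sequence $d_n$ is the relative entropy per ISI between the binned stream and its order-$n$ Markov approximation. It vanishes exactly when the binned stream is Markov of order at most $n$.

**Theorem 2.** *For every finite net of binding neurons, every neuron whose ISI stream settles, and every finite choice of bins,*
$$d_n\le C\,\frac{\log n}{n},\qquad n\ge2.$$
*For the nets of Theorem 1 with $\alpha>1$, and two bins separated at $1000$, one has $d_n\ge c\,n^{-\alpha}$. Thus no bound $O(n^{-1-\epsilon})$ with fixed $\epsilon>0$ holds for all nets of binding neurons.*

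**Theorem 3.** *Suppose that every neuron of a finite net is stimulated, that the numbers $1/r_j$ are linearly independent over $\mathbb Q$, and that no line from a neuron $j$ to itself has delay in $r_j\mathbb Z$. Then the state has a unique stationary distribution. Convergence to it in total variation is exponentially fast, uniformly in the initial state. Under this distribution, $\operatorname{Var}N(T)=O(T)$ for every neuron.*

The two arithmetic conditions in Theorem 3 hold for almost all parameter values.

## 4. Proof outline

Two spikes circulate in the feedback line of $J$. The second returns slightly after the refractory period of the first has ended, leaving a short window in which $J$ is sensitive. An excitatory impulse in the window replaces the second spike, and so narrows the window. An inhibitory impulse in the window destroys the pair. A pair therefore becomes harder to destroy as it ages.

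To make this exact, call the time between consecutive firings $\theta<\theta'$ of $R$ a *cycle*. For one module, let $\Pi^\pm$ be the firing moments of $S^\pm$ shifted by $29$. Put $y_n=\theta+20000+500(n-1)$ and $\varepsilon_0=2$. In *round* $n\ge1$, consider the window
$$
W_n=(y_n+100,\ y_n+100+\varepsilon_{n-1})
$$
and apply the following rule.

- If $W_n$ contains no point of $\Pi^+\cup\Pi^-$, put $\varepsilon_n=\varepsilon_{n-1}$.
- If its first such point is $y_n+100+x\in\Pi^+$, put $\varepsilon_n=x$.
- If its first such point belongs to $\Pi^-$, stop and put $\sigma=n$.

Coincidences of these points with each other or with the ends of a window have probability zero. The *lifetime* $\sigma$ depends only on $\theta$ and the two streams of the module.

**Lemma 1.** *Almost surely, every cycle runs as follows. In each module, $J$ fires exactly at the moments $y_n$ and $y_n+100+\varepsilon_n$ until the first moment $t^*>y_1$ at which it accepts an inhibitory impulse. It is then silent until $\theta'+20000$. The neuron $F$ fires at $y_n+10$ for those $n$ with $y_n<t^*$. Moreover,*
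$$
\theta'=\min_i y_{\sigma_i}+123,\qquad \theta'-23\le t^*\le\theta'+260. \tag{3}
$$
*The same description, with the times adjusted accordingly, holds on a neighbourhood of the tabulated parameters.*

**Proof.** All delays are positive, so we may argue by induction over successive events.

*The neuron $F$.* The spike of $J$ at $y_n$ triggers $F$ at $y_n+10$. The second spike of the pair finds $F$ refractory.

*The gates.* A gate receives an impulse from $F$ at $y_n+80$. Impulses on each of its two input lines are at least $100$ apart. Unless the latest impulses on the two lines are less than $20$ apart, (1) gives
$$V\le0.7\,\frac{1+e^{-2}}{1-e^{-10}}<0.8.$$
So the gate fires at most once per round, and only in $[y_n+80,y_n+100)$.

If an impulse from $S^\pm$ arrives in $(y_n+80,y_n+85]$, the gate has not yet fired in this round. It fires now, because $V\ge0.7+0.6\cdot0.7=1.12$. Consequently, gate impulses reach $J$ only in $[y_n+99,y_n+119)$. Those arriving in $(y_n+99,y_n+104]$, which contains $W_n$, are exactly the points of $\Pi^\pm$ there.

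*The neuron $J$ before $t^*$.* After firing at $y_n$, it is refractory until $y_n+100$. The second spike of the previous round returns at the right end of $W_n$. For $n=1$, the second starting impulse plays this role.

Until an inhibitory impulse is accepted, each accepted impulse triggers $J$. Thus the second firing occurs at $y_n+100+\varepsilon_n$. Its refractory period lasts beyond $y_n+200$ and absorbs the remaining feedback and gate impulses of the round. The first spike then returns at $y_{n+1}$.

*The neuron $J$ after $t^*$.* While silent, and before the next restart, $J$ receives at most four excitatory impulses: at most three already in its feedback or starting lines, and one from $G^+$. They arrive by $t^*+500$. During that time $V\le 8-0.6\cdot20<0$, so $J$ stays silent.

*The neuron $D$.* It receives an excitatory impulse at $y_n+113$. If $J$ has fired twice in this round, an inhibitory impulse came between $1$ and $3$ units earlier, and $V\le2-3+0.01<1$. Otherwise $V>1.99$. So $D$ fires exactly when the second spike is missing. This gives the formula for $\theta'$, and hence $t^*\ge\theta'-23$.

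*The reset.* Before $t^*$, the neuron $J$ is refractory only inside the intervals $[y_n,y_n+202]$. The two stopping impulses are $250$ apart, and $202<250<500-202$. They cannot both fall into these intervals, so $t^*\le\theta'+260$.

Any further impulse from a neuron $D$ reaches $R$ by $\theta'+383$ and finds it refractory. At $\theta'+20000$, each $J$ has accepted at most three inhibitory impulses since its last firing. Their contribution is at least $-60e^{-9}>-0.01$. The starting impulse therefore triggers $J$, and the description repeats. The first cycle starts in the same way.

*Perturbation of the parameters.* Replace $500$ by the actual feedback delay $\Delta_i$, and the $100$ in $W_n$ by the actual refractory time $r$ of $J$. Replace $\varepsilon_0$ by the difference of the two starting delays minus $r$. Replace the other offsets by the corresponding sums of parameters.

Every inequality required of the parameters has a positive margin. Each concerns only neighbouring rounds or one reset, so errors do not accumulate. Equality of the periods of different modules was not used. The two exact relations we need hold identically: both kinds of impulse meet the same refractory period of $J$, and both spikes return through the same line. $\square$

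Let $M\ge1$ be the number of rounds that module 1 begins after a given restart. By Lemma 1, these produce $M-1$ *short* ISIs of $F_1$, each equal to $\Delta_1$. They are followed by one *long* ISI, which lies in $(19000,21000)$. We assign these $M$ ISIs to the cycle. By (3),
$$
M=\Delta_1^{-1}\min_i(\Delta_i\sigma_i)+O(1), \tag{4}
$$
with a deterministic bound on the error. The proof of Theorem 1 now has three steps.

- *Step 1.* Show that the lifetime of module $i$ has tail of order $n^{-q_i}$.
- *Step 2.* Split the ISI stream into independent blocks whose lengths have tail of order $n^{-\alpha}$.
- *Step 3.* Calculate the correlations by renewal theory.

The exponent in Step 1 can be guessed by treating the offsets of the impulses as independent and uniform. The $j$-th offset is then the smallest so far with probability $1/j$, and is inhibitory with probability $q$. The pair survives $n$ impulses with probability $\prod_{j\le n}(1-q/j)\asymp n^{-q}$, the tail of Sibuya's distribution [14]. The actual offsets are dependent, so a different argument is needed.

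## 5. Main calculations

### 5.1. Lifetime of a pair of spikes

Let $\mathcal F_t$ denote the history up to time $t$.

**Lemma 2.** *For every cycle and every module,*
$$c\,n^{-q}\le\mathbb P(\sigma>n\mid\mathcal F_{\theta+2000})\le C\,n^{-q},\qquad n\ge1.$$

**Proof.** The streams $\Pi^\pm$ are independent renewal processes. Their gaps equal $r^\pm$ plus an exponential time of rate $\lambda^\pm$. Place the time origin at the left end of $W_1$, and let $\zeta$ be the pair of residual dead times of the streams there. It suffices to prove the bounds uniformly in $\zeta$.

From any state, a stream is out of its dead time after $r^\pm$ units with probability at least $e^{-\lambda^\pm r^\pm}$. This is Doeblin's condition. Hence its mean intensity $m^\pm(t)\le\lambda^\pm$ satisfies
$$|m^\pm(t)-\rho^\pm|\le Ce^{-ct} \tag{5}$$
uniformly in $\zeta$.

*The first hit.* Allow any initial width $\varepsilon\in(0,\varepsilon_0]$. Let $\nu$ be the first round whose window contains a point. For $1/2\le z<1$, put
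$$
s=\frac{1-z}{z},\qquad \rho=\rho^++\rho^-,\qquad
g=\mathbb E\sum_{n=1}^{\nu}z^n=\frac{1-\mathbb Ez^\nu}{s}.
$$
All error terms below are uniform in $z$, $\varepsilon$, $\zeta$ and $x\in(0,\varepsilon)$.

A window contains at most one point of each stream. Let $\varphi^\pm(x)\,dx$ be the expectation of $z^\nu$ on the event that $W_\nu$ contains a point of $\Pi^\pm$ with offset in $dx$. Define $\psi^\pm(x)$ in the same way, but require that point to be the first in $W_\nu$.

Count the points of $\Pi^\pm$ at offset $x$ in all rounds, giving round $n$ the weight $z^n$. By (5), the resulting density is
$$\sum_{n\ge1}z^nm^\pm\big((n-1)\Delta+x\big)=\rho^\pm/s+O(1).$$
Rounds before $\nu$ contribute nothing, and round $\nu$ contributes $\varphi^\pm(x)$. By the Markov property, later rounds contribute $(\rho^\pm/s)\,\mathbb Ez^\nu+O(1)$. Therefore
$$\varphi^\pm(x)=\rho^\pm g+O(1).$$

Since $\int_0^\varepsilon(\varphi^++\varphi^-)\le2$, it follows that $\varepsilon g=O(1)$. The difference $\varphi^\pm-\psi^\pm$ comes from windows hit by both streams, so
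$$
0\le\varphi^\pm(x)-\psi^\pm(x)\le\lambda^+\lambda^-\varepsilon\sum_{n\ge1}z^n\,\mathbb P(\nu\ge n)=\lambda^+\lambda^-\varepsilon g=O(1).
$$
Now $\int_0^\varepsilon(\psi^++\psi^-)=\mathbb Ez^\nu=1-sg$ gives $(s+\rho\varepsilon)g=1+O(\varepsilon)$. Thus
$$
g=\frac1{s+\rho\varepsilon}+O(1),\qquad
\psi^+(x)=\frac{\rho^+}{s+\rho\varepsilon}+O(1). \tag{6}
$$

*Successive hits.* Put $v(\varepsilon,\zeta)=1-\mathbb Ez^\sigma$, with $z^\infty=0$. Conditioning on the first hit gives
$$
v(\varepsilon,\zeta)=sg+\mathbb E\big[z^\nu v(x,\zeta');\ \text{the first point of }W_\nu\text{ is in }\Pi^+\big]. \tag{7}
$$
Here $x$ is the offset of that point, and $\zeta'$ is the state of the streams when the next window opens.

Let $\overline v$ and $\underline v$ be the supremum and infimum of $v$ over $\zeta$. They are Lebesgue measurable because $v$ is Borel. Put
$$\overline U(\varepsilon)=s+\rho^+\int_0^\varepsilon\overline v,\qquad \underline U(\varepsilon)=s+\rho^+\int_0^\varepsilon\underline v.$$
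Equations (6) and (7) imply
$$
\overline v\le\Big(\frac1{s+\rho\varepsilon}+C\Big)\overline U,\qquad
\underline v\ge\Big(\frac1{s+\rho\varepsilon}-C\Big)\underline U.
$$
After multiplication by $\rho^+$, these bound the logarithmic derivatives of $\overline U$ and $\underline U$. Both functions equal $s$ at $0$, and $\rho^+/\rho=1-q$. Integration gives
$$
c\,s\,(1+\rho\varepsilon_0/s)^{1-q}\le\underline U(\varepsilon_0)\le\overline U(\varepsilon_0)\le C\,s\,(1+\rho\varepsilon_0/s)^{1-q}.
$$
Both outer expressions have order $s^q$ for $0<s\le1$.

At $\varepsilon=\varepsilon_0$, the quantities $g$ and $\psi^+$ are bounded above by (6). They are also bounded below. Indeed, $g\ge1/2$, and the event that the first external impulse produces a point of $\Pi^+$ in $W_2$ gives
$$\psi^+(x)\ge\tfrac14\lambda^+e^{-(\lambda^++\lambda^-)(\Delta+\varepsilon_0)}.$$
So (7) yields $c\,\underline U(\varepsilon_0)\le v(\varepsilon_0,\zeta)\le C\,\overline U(\varepsilon_0)$. Dividing by $1-z$, we obtain
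$$
\sum_{n\ge0}z^n\,\mathbb P(\sigma>n)\asymp(1-z)^{q-1},\qquad 1/2\le z<1. \tag{8}
$$

*Inversion.* The probabilities in (8) are nonincreasing. Taking $z=1-1/n$ therefore gives $\mathbb P(\sigma>n)\le Cn^{-q}$. Next take $z=1-1/(An)$ and split the sum at $n$:
$$c\,(An)^{1-q}\le Cn^{1-q}+An\,\mathbb P(\sigma>n).$$
Since $q<1$, a sufficiently large fixed $A$ gives the lower bound. $\square$

### 5.2. Independent blocks and the stationary regime

Given $\mathcal F_{\theta+2000}$, the lifetimes of different modules are independent. Lemma 2 and (4) give
$$
c\,n^{-\alpha}\le\mathbb P(M>n\mid\mathcal F_{\theta+2000})\le C\,n^{-\alpha},\qquad n\ge1. \tag{9}
$$
In particular, every cycle ends almost surely.

Call a cycle *fresh* if no external impulse arrives in $(\theta+1000,\theta+2000]$. This event has a fixed probability $\delta>0$ and is independent of $\mathcal F_{\theta+1000}$. All ISIs of earlier cycles, including the last long one, are determined by $\mathcal F_{\theta+1000}$.

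In a fresh cycle, none of the neurons $S_i^\pm$ is refractory at $\theta+2000$. By Lemma 1, the ISIs from that cycle onwards are then independent of the past and have a fixed law. The fresh cycles thus divide the ISI stream, after a finite initial part, into independent and identically distributed *blocks*.

Let a block contain $K$ cycles and $\Lambda=M_1+\dots+M_K$ ISIs. The variable $K$ is geometric with mean $1/\delta$. If $\Lambda>n$, then $M_m>n/(2m^2)$ for some $m\le K$. Given the ISIs of the first $m$ cycles and the event $K\ge m$, the expectation of $K$ is at most $m+1/\delta$. Hence (9) gives
$$
\mathbb E[K;\Lambda>n]\le C\sum_{m\ge1}\Big(m+\frac1\delta\Big)(1-\delta)^{m-1}\Big(\frac{2m^2}{n}\Big)^\alpha\le Cn^{-\alpha}. \tag{10}
$$
Together with $\Lambda\ge M_1$, this shows that
$$\mathbb P(\Lambda>n)\asymp n^{-\alpha}. \tag{11}$$
Also $\mathbb P(\Lambda=1)>0$, because module 1 can fail in its first round and the next cycle can be fresh. So $\Lambda$ is aperiodic.

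Suppose $\alpha\le1$. Then $\mathbb E\Lambda=\infty$, while a block contains on average $1/\delta$ long ISIs. By the law of large numbers, long ISIs have frequency zero, although there are infinitely many. A stationary limit would therefore contain no long ISI. Every shifted stream almost surely contains one, so convergence in total variation is impossible. This proves part 3 of Theorem 1.

From now on let $\alpha>1$, so that $\mu=\mathbb E\Lambda<\infty$. A regenerative sequence with aperiodic block length of finite mean converges in total variation to its stationary version [15, Chapter VI]. For bounded $\Phi$, that version satisfies
$$
\mathbb E_{\rm st}\,\Phi(t_0,t_1,\dots)=\frac1\mu\,\mathbb E\sum_{j=1}^{\Lambda}\Phi(t_j,t_{j+1},\dots), \tag{12}
$$
where the sequence on the right begins with a block. Thus the stream settles.

### 5.3. Serial correlations and spike counts

Let $u_n$ be the probability that a partial sum of independent copies of $\Lambda$ equals $n$, with $u_0=1$. We use the scalar case of [13, Theorem 1.1]: if $\Lambda$ is aperiodic and $\mathbb P(\Lambda>n)=O(n^{-\alpha})$ with $\alpha>1$, then
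$$u_n=\frac1\mu+\frac1{\mu^2}\sum_{j>n}\mathbb P(\Lambda>j)+o(n^{1-\alpha}).$$
By (11),
$$u_n-1/\mu\asymp n^{1-\alpha}. \tag{13}$$

Put $f_j=t_j-\Delta_1$ and $\bar f=\mathbb E_{\rm st}f_0>0$. The variables $f_j$ are bounded and nonnegative, and exactly $K$ of them are nonzero in a block. Define
$$a_i=\mathbb E[f_{\Lambda-i};\Lambda>i]\quad(i\ge0),\qquad b_l=\mathbb E[f_l;\Lambda\ge l]\quad(l\ge1).$$
Each sequence has sum $\mu\bar f$. By (10), its terms beyond $n$ sum to $O(n^{-\alpha})$. Their convolution $\gamma=a*b$ has sum $\mu^2\bar f^2$ and the same tail bound.

Apply (12), separating pairs within one block from pairs in different blocks:
$$
\mu\,\mathbb E_{\rm st}f_0f_n=\mathbb E\sum_{1\le j\le\Lambda-n}f_jf_{j+n}+\sum_{m\le n}\gamma_mu_{n-m}.
$$
The first term is $O(n^{-\alpha})$ by (10). So is the part of the second sum with $m>n/2$. Therefore
$$
\operatorname{Cov}(t_0,t_n)=\frac1\mu\sum_{m\le n/2}\gamma_m\Big(u_{n-m}-\frac1\mu\Big)+O(n^{-\alpha})\asymp n^{1-\alpha},
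$$
by (13). This proves part 1.

For $1<\alpha<2$, summing the covariances gives $\operatorname{Var}(t_1+\dots+t_n)\asymp n^{3-\alpha}$.

To pass to counts, put $\bar t=\mathbb E_{\rm st}t_0$ and $n=\lfloor T/\bar t\rfloor$. The time-stationary train is obtained by weighting the stationary ISI law with $t_1/\bar t$ and placing the origin uniformly inside the first ISI. Its mean count is $T/\bar t$.

All ISIs lie between two positive constants, and so does this weight. For the same reason, each of
$$|N(T)-T/\bar t|\qquad\text{and}\qquad|t_1+\dots+t_n-n\bar t|$$
is at most a constant multiple of the other plus a constant. Taking second moments gives $\operatorname{Var}N(T)\asymp T^{3-\alpha}$. Theorem 1 is proven. $\square$

### 5.4. Accuracy of Markov approximations

*Upper bound.* In a stationary regime, the mutual information between $m$ consecutive symbols and the next $n$ is $\mathcal H_m+\mathcal H_n-\mathcal H_{m+n}$. As $m\to\infty$, it tends to the predictive information [16],
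$$\mathcal H_n-nh=\sum_{j=0}^{n-1}d_j\ge n\,d_n.$$
Mutual information of finite words is continuous in their law. It therefore suffices to prove, for the actual run of the net and uniformly in $p$, that
$$I(\xi_1,\dots,\xi_p\,;X)\le C\log n,\qquad X=(\xi_{p+1},\dots,\xi_{p+n}). \tag{14}$$

Move the time origin to the beginning of $t_{p+1}$. Let $Z$ be the state at that moment and $\omega$ the later stimulation. Then $\omega$ is independent of $Z$ and the past. Put $T=\lceil t_{p+1}+\dots+t_{p+n}\rceil$, so that $\mathbb ET\le Cn$. Writing $\mathcal H$ for entropy, we have
$$
I(\xi_1,\dots,\xi_p\,;X)\le\mathcal H(X\mid\omega)\le\mathcal H(T)+\mathcal H(X\mid\omega,T). \tag{15}
$$
Since $T$ is a positive integer, $\mathcal H(T)\le\log(e\,\mathbb ET)$. We bound the last term by counting sign patterns, a device also used for neurons with adjustable delays [17].

A BN stores a bounded number of impulses. For impulses from lines, this follows from the refractoriness of their sources. For external impulses of weight $w$, storing $(1+B)/w$ or more would have triggered it. Thus $Z$ is described by one of finitely many discrete types and at most $m_0$ times $s_1,\dots,s_{m_0}\in[-L,0]$. The number $m_0$ depends only on the net.

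Fix $\omega$ and $T$, and let $E_T$ be the number of external impulses in $[0,T]$. By induction, every firing, arrival, expiry of a stored impulse and end of a refractory period in $[0,T]$ occurs at a time $e+a$. Here $e$ is $0$, one of the $s_j$, or the moment of an external impulse. The number $a\le T+L$ is a nonnegative integer combination of the delays, refractory times and memory times. There are at most $C(1+E_T)T^{C}$ such expressions.

Consider all differences $(e+a)-(e'+a')-b$, where $b$ is $0$, $T$ or a bin boundary. They are affine functions of the $s_j$. Suppose two states of the same type give the same signs to all of them, zero counting as a sign. By induction over the events, both states produce the same events in the same order up to $T$, and the same binned ISIs.

A family of $\ell$ affine functions on $\mathbb R^{m_0}$ has at most $(2\ell+1)^{m_0}$ sign patterns. Hence
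$$\mathcal H(X\mid\omega,T)\le C\,\mathbb E\log\big(2T(1+E_T)\big).$$
The variable $T$ is a stopping time, so $\mathbb EE_T$ equals the total input intensity times $\mathbb ET$. Jensen's inequality and (15) now give (14).

*Lower bound.* For $\mathcal N_k$ with $\alpha>1$, let $p_n$ be the stationary probability of $n$ consecutive short ISIs. Then $p_n-p_{n+1}$ is the probability of a long ISI followed by $n$ short ones. By (12) and (9),
$$p_n-p_{n+1}=\frac1\mu\sum_{m\ge1}\mathbb P(K\ge m,\ M_{m+1}>n)\asymp n^{-\alpha},$$
where the numbering of cycles continues into the next block. Since $p_n\to0$, it follows that
$$p_n\asymp n^{1-\alpha},\qquad p_{n+1}/p_n\le1-c/n.$$

For an integer $A$, let $P$ be the true law of $(A+1)n$ symbols, and let $Q$ be its order-$n$ Markov approximation. Their relative entropy is
$$D(P\|Q)=\sum_{j=n}^{(A+1)n-1}(h_n-h_j)\le An\,d_n.$$
The word consisting only of short ISIs has probability $p_{(A+1)n}$ under $P$, and at most $p_ne^{-cA}$ under $Q$. Fix $A$ so large that the second number is at most a quarter of the first for all large $n$. The inequality $D(P\|Q)\ge\sum(\sqrt P-\sqrt Q)^2$ then gives
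$$An\,d_n\ge\tfrac14p_{(A+1)n}\ge c\,n^{1-\alpha}.$$
Small $n$ are covered by the monotonicity of $d_n$. Already $\mathcal N_2$ allows $\alpha$ arbitrarily close to $1$ from above. Theorem 2 is proven. $\square$

### 5.5. Nets in which every neuron is stimulated

Let $P^t$ be the transition kernel of the state. We verify Doeblin's condition by steering the net into a regime in which every line impulse meets a refractory neuron.

*A reference pattern.* Choose grids $\Gamma_j=\chi_j+r_j\mathbb Z$ that avoid $0$ and $L$, and such that $\Gamma_i+\Delta$ is disjoint from $\Gamma_j$ for every line $i\to j$ of delay $\Delta$. For $i\ne j$, this excludes countably many values of $\chi_i-\chi_j$. For $i=j$, it holds by hypothesis. Choose a small $b>0$ such that all these separations exceed $3b$ within $[-2L,2L]$.

Suppose that during $[-L,L]$ each neuron fires once within $b$ of each of its grid points, and at no other time. It is then non-refractory only within $b$ of its grid. So no line impulse is accepted in $(0,L]$, and all neurons are refractory at $0$ and at $L$.

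An isolated stimulated neuron starting from rest has a firing-time density that is continuous and positive on some interval $(0,\eta_0)$. Indeed, on a short enough interval it fires at a fixed-numbered input impulse, so this is an Erlang density there. Choose $\eta>0$ so that, for all neurons,
$$8\eta<\eta_0,\qquad (7+2L/r_j)\,\eta<b.$$

*Reaching the pattern.* Let $\phi_j\in[0,r_j]$ be the residual refractory times in the initial state $Z$. By Kronecker's theorem, there is $T(Z)\ge2L$ such that $\phi_j-T(Z)$ is at distance less than $\eta$ from $\Gamma_j$ for all $j$. By compactness of the torus, $T(Z)$ can be chosen measurably from a finite set.

Fix an integer $\ell$ with $0.6\,\ell w>1+B$ for every external weight $w$. For small $\vartheta$, any $\ell$ external impulses within time $\vartheta/2$ trigger a non-refractory neuron. Require every stream to have at least $\ell$ impulses in each of the consecutive intervals of length $\vartheta/2$ covering $[0,\max T+\eta]$. This event has positive probability, independent of $Z$.

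On this event, no neuron remains non-refractory for longer than $\vartheta$. The $m$-th firing of neuron $j$ is thus within $m\vartheta$ of $\phi_j+(m-1)r_j$. Choose $\vartheta$ so that all these errors are below $\eta$. Then, for every $t\in[T(Z),T(Z)+\eta]$, the firings preceding $t$ follow the grids $t+\Gamma_j$ to within $3\eta$.

*Erasing the past.* From such a state, count time from $t$. Prescribe the first firing of each neuron to occur between $4\eta$ and $5\eta$ after its first positive grid point. Prescribe each later firing before $L$ to occur between $\eta$ and $2\eta$ after the preceding refractory period ends.

These firings stay within $b$ of the grids, so the neurons behave as if isolated. All the waiting times lie in $[\eta,8\eta]$. The joint density of the firing moments is therefore bounded below on the prescribed set, and that set does not depend on $Z$ or $t$.

At time $L$ all neurons are empty, and the state is a function of these firing moments alone. Hence there are a probability measure $\beta$ and a constant $\delta_1>0$ such that, with $T'(Z)=T(Z)+L$,
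$$P^t(Z,\cdot)\ge\delta_1\beta,\qquad t\in[T'(Z),T'(Z)+\eta]. \tag{16}$$

*A common time.* Some value $T_*$ of $T'$ has positive $\beta$-measure. By (16), $\beta P^t\ge\delta_2\beta$ for $t\in[T_*,T_*+\eta]$ and some $\delta_2>0$. Iteration gives $\beta P^t\ge\delta_2^m\beta$ for $t\in[mT_*,mT_*+m\eta]$.

Take $m$ with $m\eta\ge\max T'$, and put $\overline T=mT_*+\max T'$. Then
$$P^{\overline T}(Z,\cdot)\ge\delta_1\delta_2^m\beta\qquad\text{for every }Z.$$
So $P^{\overline T}$ is a strict contraction in total variation. This gives a unique stationary distribution and uniform exponential convergence. Spike counts in unit intervals are bounded by refractoriness, so their stationary covariances decay exponentially. Thus $\operatorname{Var}N(T)=O(T)$, and Theorem 3 is proven. $\square$

## 6. Particular cases

### 6.1. A net of 15 neurons

Take $\mathcal N_2$ with the tabulated parameters. In both modules let $\lambda^-=1/100$ and $\lambda^+=1/a$. Formula (2) gives
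$$\alpha=\frac{2(100+a)}{300+a}.$$
For $a\le100$ the stream does not settle. For $a>100$ it settles and has Hurst exponent
$$H=\frac12+\frac{200}{300+a}.$$
One stimulation parameter thus sweeps the whole interval $1/2<H<1$. At $a=500$, the serial correlations have order $n^{-1/2}$ and the Fano factor has order $T^{1/2}$.

A renewal process with the same bounded ISI distribution has a bounded Fano factor. The growth found here therefore comes entirely from the ordering of the intervals.

### 6.2. Lines that hold a single impulse

In [1], a line that already carries an impulse rejects a new one. By Lemma 1, the only lines of $\mathcal N_k$ that ever carry two impulses are the feedback lines $J\to J$.

Replace each of these by a chain of six lines of delay $500/6$ and weight $2$, passing through five neurons with $r=\tau=10$. The spikes of $J$ are at least $100>500/6$ apart, so the chain transmits all of them with total delay $500$. This remains true, with the perturbed total delay, under small changes of the parameters. Theorem 1 therefore also holds with single-impulse lines, for a net of $12k+1$ neurons.

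## 7. Conclusions and discussion

A finite net with Poisson input can have memory that extends beyond every time scale of its elements. The information is held in the distance between two travelling impulses. The closer that distance comes to the refractory time, the longer the stimulation takes to change it. This produces power-law ISI correlations on an open set of parameters. It can also prevent the ISI stream from settling, so stationarity of the input and absence of adaptation do not by themselves guarantee that it settles.

For nets of binding neurons, Theorem 2 identifies the worst power rate of Markov approximation of binned ISIs. The error is always $O(n^{-1}\log n)$, and no larger power of $1/n$ holds universally. Theorem 3 shows that, generically, long memory depends on the presence of unstimulated neurons. Adding arbitrarily weak Poisson streams to the remaining neurons of $\mathcal N_k$ makes its memory exponential for almost all parameters.

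The net was designed for the proof, and we do not claim that it explains a particular recording. Its delays must remain constant in time. It also uses inhibition and refractoriness, which are absent from [1]. We have not decided whether a purely excitatory net can have long memory on an open set of parameters, whether the upper bound of Theorem 2 holds for LIF neurons, or whether its logarithm is necessary.
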